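# Bounds on the exponents of weakly non-reciprocal chaos in mean-field stationary states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fournier and Urbani studied high-dimensional random dynamical systems with reciprocity $\alpha$. They found numerically that the stationary squared force $F_0^2$ vanishes as $(1-\alpha)^{5/2}$ in all their models. We analyze the decaying stationary solutions of the mean-field equations of their mixed model, at any coupling $g>1/4$, and prove that all of them obey $F_0^2\gtrsim(1-\alpha)^5$ as $\alpha\to1$. We then assume that the power spectrum is non-increasing up to a bounded factor. Under this assumption the lower bound is attained for $g<0.3309$, where the maximal Lyapunov exponent is of order $(1-\alpha)^2$. For larger $g$ the same assumption gives an upper bound on $F_0^2$ whose exponent always exceeds $5/2$, and is $2.77$ at the coupling they simulated. We do not prove that the stationary solutions exist or that they satisfy the spectral assumption.

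---

***Introduction –*** Neural circuits and ecological communities are often modelled by many randomly coupled variables, in which the action of one unit on another is only partly correlated with the reverse action. Without this correlation, strong coupling produces chaos [1]. With full symmetry the system descends a rough landscape and ages. A weak asymmetry replaces aging by a slow stationary state [2–4], and one would like to know how slow that state is.

Fournier and Urbani [5], building on [6], studied this question for Gaussian force fields with reciprocity $\alpha=1-\varepsilon$. Integrating the dynamical mean field theory (DMFT) numerically, they found a positive maximal Lyapunov exponent (MLE) and a stationary squared force $F_0^2\sim\varepsilon^{5/2}$, reached after a time $\varepsilon^{-3/2}$. They reported the same exponents for a purely quadratic force, for a mixed linear and quadratic force, and for simulations of the network of [1].

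We prove three statements about the decaying stationary DMFT solutions of the mixed model. The second and third assume that the power spectrum develops no arbitrarily sharp resonances.

1. The exponent of $F_0^2$ is at most $5$.
2. It equals $5$ on an explicit interval of couplings, where the MLE is of order $\varepsilon^2$.
3. At every coupling above the instability threshold it exceeds $5/2$ by an explicit amount.

The closest earlier work is Horner's matched asymptotic analysis of a driven particle in a random potential at positive temperature [7]. The idea that a weakly driven glass inherits non-universal exponents from its plateau regime is found there. Thalmann treated that particle at zero temperature [8]. Neither analysis is rigorous. Recent results concern linear forces [9] or the Lyapunov spectrum of the network of [1] (see [10]).

We borrow three further ideas: the relation between a growth exponent and a ratio of Gamma functions from mode-coupling theory [11], the sum of squares behind the H-theorem for three-wave kinetics [12], and the principle that small entropy production enforces a fluctuation-dissipation relation [13]. Our main technical step is a bound on the entropy production of the slow modes, which lets us follow their effective temperature across all time scales without a scaling ansatz.

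***The model –*** The system of [5] is
$$\dot x_i=-\mu x_i+g\big(\sqrt{1-\alpha}\,f^{\rm a}_i(\mathbf x)+\sqrt\alpha\,f^{\rm s}_i(\mathbf x)\big),\qquad i=1,\dots,N.$$
The two Gaussian fields have covariances $\delta_{ij}h$ and $\delta_{ij}h+h'y_ix_j/N$, evaluated at $\mathbf x\cdot\mathbf y/N$. The mixed model has $h(z)=4z+2z^2$ and $\mu=1+|\mathbf x|^2/N$. We fix $g>1/4$, so that the origin is unstable for $\alpha$ near $1$.

Our starting point is the time-translation invariant form of the DMFT equations of [5]:
$$\dot R(t)=-\mu R(t)+\alpha g^2\int_0^t h'(C(t'))R(t')R(t-t')\,dt',\qquad t>0,\quad R(0)=1,$$
$$\dot C(t)=-\mu C(t)+g^2\int_0^\infty\big[h(C(t+t'))+\alpha h'(C(t'))C(t-t')\big]R(t')\,dt',\qquad t\in\mathbb R.$$
A **stationary state** is a solution with $q=C(0)>0$ and $\mu=1+q$, in which $R$ and $C$ are integrable and $C$ is even, non-negative and positive definite. The time-dependent equations preserve both positivity properties, and integrability expresses loss of memory.

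The squared force is $F_0^2=-C''(0)$. The correlation time $\tau$ is the first time at which $C=q/2$. The MLE $\Lambda_0$ is that of [5] and is recalled in (16). The **contrast** of the power spectrum $\tilde C$ is
$$\sup\big\{\tilde C(\omega')/\tilde C(\omega):\ 0\le\omega\le1,\ \omega'\ge\omega\big\}.$$
It is finite for every stationary state. It equals $1$ for a non-increasing spectrum, such as that of the $\mathrm{sech}^2$ solution at $\alpha=0$.

The function $\lambda(s)=\Gamma(1+s)^2/\Gamma(1+2s)$ decreases strictly from $\lambda(0)=1$ to $\lambda(1)=1/2$. Define $b\in(0,1)$ by
$$\lambda(b)=\frac12+\frac1{32g^2}.\tag{1}$$
Since $\lambda(1/2)=\pi/4$, we have $b<1/2$ exactly when $g<g_*=(8\pi-16)^{-1/2}\approx0.3309$.

**Theorem 1.** *Fix $g>1/4$. For small enough $\varepsilon$, every stationary state satisfies $F_0^2\gtrsim\varepsilon^5$.*

**Theorem 2.** *Fix $g>1/4$ and $A\ge1$. For small enough $\varepsilon$, every stationary state of contrast at most $A$ satisfies the following.*

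*(i) If $g<g_*$, then $F_0^2\asymp\varepsilon^5$, $\Lambda_0\asymp\varepsilon^2$ and $\tau\gtrsim\varepsilon^{-4}$.*

*(ii) If $g\ge g_*$, then for each fixed $s\in(b,1)$,*
$$F_0^2\lesssim\varepsilon^{5s/(3s-1)},\qquad \Lambda_0\lesssim\varepsilon^{2s/(3s-1)},\qquad \tau\gtrsim\varepsilon^{-(2s+1)/(3s-1)}.$$

Implied constants, and the meaning of "small enough", depend only on $g$ and, where they appear, on $A$ and $s$. At the value $g=0.6$ used in [5] one has $b\approx0.836$, so (ii) gives $F_0^2\lesssim\varepsilon^{2.77}$.

***Dynamical mean field theory –*** Nothing in this section uses the contrast. Measure time in units of $(2g\sqrt{\alpha(1+q)})^{-1}$ and rescale $\mu$ accordingly. Set $\kappa=q/(1+q)$ and
$$G(t)=\kappa\Big(1-\frac{C(t)}q\Big)=\int n(\omega)(1-\cos\omega t)\,d\omega,\qquad w=1-G,\qquad\Sigma=wR.$$
Thus $n$ is the power spectrum normalized to mass $\kappa$, and $1-\kappa\le w\le1$.

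Hats denote Laplace transforms. We write $\phi(\omega)=\hat R(i\omega)$, $M=|\phi|^{-2}$, $\rho=-\operatorname{Im}\phi$ and $\chi=\hat R(0)$. Multiplication by $w$ acts in frequency as $W\psi=(1-\kappa)\psi+n*\psi$. The equations become
$$1/\hat R(z)=z+\mu-\hat\Sigma(z),\tag{2}$$
$$\alpha Mn=(1-\kappa)n+\tfrac12\,n*n,\tag{3}$$
together with $4\alpha g^2\mu^2(1-\kappa)=1$. With $m=2-\mu$, Eq. (2) reads
$$(\hat R-1)^2/\hat R=z-m+\widehat{GR}(z).\tag{4}$$
Iterating the equation for $R$ shows that $R>0$. By (3), $n$ is positive wherever $n*n$ is, hence everywhere. Since $\phi=O(1/\omega)$, Eq. (3) also shows that $n$ decays faster than any power.

At $\omega=0$, Eq. (3) and $0\le C\le q$ give $1-\kappa\le\alpha/\chi^2\le1-\kappa/2$. By (2), $\mu\ge1/\chi+(1-\kappa)\chi\ge2\sqrt{1-\kappa}$. If $\chi<1$, then $\mu\le1/\chi+\chi\le2/\sqrt\alpha$. If $\chi\ge1$, then $\hat R(\bar z)=1$ for some $\bar z\ge0$, and (4) gives $m=\bar z+\widehat{GR}(\bar z)>0$. In either case
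$$\frac1{16g^2}\le1-\kappa\le\frac1{4g\sqrt\alpha}.$$
For small $\varepsilon$, therefore, $\kappa$ stays in a compact subset of $(0,1)$, $\chi$ stays in a compact subset of $(1,\infty)$, and $m>0$. Our change of units affects only constants.

For $z\ge\bar z$ the right side of (4) lies between $z-m$ and $z$. Hence
$$\hat R(z)\ge1-\sqrt z\quad(z\ge0),\qquad 1-\hat R(z)\ge\sqrt{(z-m)\hat R(z)}\quad(z\ge m).\tag{5}$$
Comparison with the case $w\equiv1$ gives
$$R(t)\le e^{mt}R_0(t),\qquad R_0(t)=\frac{e^{-2t}I_1(2t)}{t}\lesssim(1+t)^{-3/2},\qquad\int_0^\infty R_0=1.\tag{6}$$

Next, the imaginary part of (2) is $(M-W)\rho=\omega$, and multiplying (3) by $\omega$ gives $(\alpha M-W)(\omega n)=0$. Pairing these yields the power balance (compare [4])
$$\mathcal F:=\int\omega^2n=\frac\varepsilon\alpha\int_0^\infty wR\,G'\,dt,\qquad \mathcal F\asymp F_0^2.\tag{7}$$
Since $|G'|\le\sqrt{\mathcal F}$, we get $\mathcal F\lesssim\varepsilon^2$. At $z=m/2$, Eq. (4) and $G\le\mathcal Ft^2/2$ give $m/2\le\widehat{GR}(m/2)\lesssim\mathcal F/m^2$. So, as $\varepsilon\to0$,
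$$\Omega:=\max(m,\mathcal F^{2/5})\to0,\qquad\kappa\to\kappa_1:=1-\frac1{16g^2}.$$
In this notation (1) says $\lambda(b)=1-\kappa_1/2$.

For an odd function $\psi$ put $y=\psi/n$. Expanding the square and using (3) gives
$$\mathcal E(\psi):=\langle\psi,(\alpha M-W)\psi\rangle=\frac16\iint n_1n_2n_3\,(y_1+y_2+y_3)^2\,d\omega_1d\omega_2\ge0,\tag{8}$$
where subscripts refer to frequencies with $\omega_1+\omega_2+\omega_3=0$. If $\psi$ is the sine transform of a response, $y/\omega$ plays the role of an inverse temperature and $\mathcal E$ that of an entropy production.

Given a time $T$, split $R=R_<+R_>$ into its parts on $t\le T$ and $t>T$. Split $\Sigma$, and the sine transform $\rho$ of $R$, accordingly. All lemmas are proved in the End Matter.

**Lemma 1.** *Let $T$ be large, with $T\le1/m$, and put $\psi=|\phi|^2W\rho_>$. Then*
$$\mathcal E(\psi)+\|\psi-\rho_>\|_2^2+\varepsilon\|R_>\|_2^2\lesssim T^{-5/2}.$$

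We measure the amplitude of the motion faster than $z$ by
$$a(z)=z\hat G(z)=\int\frac{\omega^2}{z^2+\omega^2}\,n(\omega)\,d\omega.$$
The function $a$ decreases, $z^2a$ increases, and
$$a(z)\le\min(1,\mathcal F/z^2),\qquad G(t)\le(2+z^2t^2/2)\,a(z).\tag{9}$$

**Lemma 2.** *Let $T=1/\Omega$ and $U=\hat R_>$. Then:*

*(a) $\int GR_<\lesssim\Omega$, and $\hat R(z)=1+U(z)+O(\sqrt\Omega)$ for $\operatorname{Re}z\ge0$, $|z|\le\Omega$;*

*(b) $U(z)\lesssim a(z)+\sqrt\Omega$ for $0<z\le\Omega$;*

*(c) $\mathcal F\asymp\Omega^{5/2}$.*

*Proof of Theorem 1.* By (5), $\hat R(\Omega)\ge1-\sqrt\Omega$ and $\hat R(10\Omega)\le1-2\sqrt\Omega$. Split $R$ at $T=\theta/\Omega$, with $\theta\le1$ fixed. Then (6), the Cauchy–Schwarz inequality and Lemma 1 give
$$\sqrt\Omega\le\hat R(\Omega)-\hat R(10\Omega)\lesssim\Omega\sqrt T+\Omega^{-1/2}\|R_>\|_2\lesssim\sqrt{\theta\Omega}+\theta^{-5/4}\Omega^{3/4}\varepsilon^{-1/2}.$$
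For a small constant $\theta$ the first term is absorbed, leaving
$$\Omega\gtrsim\varepsilon^2.\tag{10}$$
Lemma 2(c) finishes the proof. ∎

***Slow time scales –*** From now on the contrast is at most $A$, $T=1/\Omega$, and $y=\psi/n$ with $\psi$ as in Lemma 1. Restricting the integral for $a(\omega)$ to frequencies of modulus between $\omega/2$ and $\omega$ gives
$$n(\omega)\le5A\,a(\omega)/\omega\qquad(0<\omega\le\Omega).\tag{11}$$
The central estimate limits how fast the system can decorrelate.

**Proposition.** *Fix $s\in(\max(b,1/3),1)$. For small $\varepsilon$ and all $z>0$,*
$$a(z)\lesssim\sqrt\Omega\,(\Omega/z)^s.\tag{12}$$

The idea is that a violation of (12) puts successive time scales in good thermal contact. They then share one temperature, which forces a power-law growth of $G$ that can never stop, although $G\le\kappa$.

Fix $s_1\in(1/3,s)$ and a constant $K\ge2$, to be chosen in terms of $s$ and $s_1$. Call a frequency $z\le\Omega$ **regular** if

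- $a(Lz)\le KL^{-s_1}a(z)$ for all $L\ge1$, and
- $a(Kz')\ge a(z')/K$ for at least one of $z'=z$ and $z'=z/K$.

Let $\pi X(z)$ be the least-squares slope of $y$ on $|\omega|\le z/(2K)$. The quality of the thermal contact is measured by
$$\mathcal C(z)=a(z)^3z/\Omega^{5/2}.$$
For non-decreasing $u$ on $[0,\infty)$, write $(u\star u)(t)=\int_0^tu(t-t')\,du(t')$.

**Lemma 3.** *(a) If $z$ is regular, then $|X(z)-X(z/K)|\lesssim\mathcal C(z)^{-1/2}$.*

*(b) Take a sequence of states with $\varepsilon\to0$, and regular frequencies with $\mathcal C(z)\to\infty$. Along a subsequence, $X(z)\to X\in[0,\infty)$, $a(z)\to a_\infty$, and $G(t/z)/a(z)\to u(t)$ locally uniformly. The limit is even and not identically zero, $u(0)=0$, $\sqrt u$ is subadditive, and $a_\infty u\le\kappa_1$. If $X=0$, then $u^2$ is a polynomial. If $X>0$, then $u$ is non-decreasing on $[0,\infty)$ and, with $\ell=1/(2X)$,*
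$$\ell u^2\le u\star u\le(\ell+a_\infty u/2)\,u^2.\tag{13}$$

**Lemma 4.** *Let $u\not\equiv0$ be continuous and non-decreasing on $[0,\infty)$, with $u(0)=0$ and $\sqrt u$ subadditive. Let $\sigma>0$. For all $t>0$ and $L\ge1$, with constants depending only on $\ell$ and $\sigma$:*

*(a) if $u\star u\le\ell u^2$ and $\ell<\lambda(\sigma)$, then $u(Lt)\gtrsim L^\sigma u(t)$;*

*(b) if $u\star u\ge\ell u^2$ and $\ell>\lambda(\sigma)$, then $u(Lt)\lesssim L^\sigma u(t)$.*

*Proof of the Proposition.* By Lemma 4 we can choose $K$ so that every such $u$ with $u\star u=\lambda(s)u^2$ satisfies
$$2K^{s_1}\le u(Kt)/u(t)\le K/2\qquad(t>0).\tag{14}$$
Suppose that $B=\max_z a(z)z^s\Omega^{-s-1/2}\to\infty$ along a sequence with $\varepsilon\to0$. Let $z_0$ attain the maximum. By (9), $z_0<\Omega$, so $\mathcal C(z_0)=B^3(\Omega/z_0)^{3s-1}\ge B^3$.

Put $z_j=z_0K^{-j}$. Let $j_*$ be the first $j\ge0$ for which
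$$a(z_{j+1})/a(z_j)\notin[K^{s_1},K].$$
It exists because $a\le1$. The maximality of $z_0$ and the definition of $j_*$ make $z_0,\dots,z_{j_*}$ regular, with $\mathcal C(z_j)\ge B^3K^{(3s_1-1)j}$. Summing Lemma 3(a) gives
$$|X(z_{j_*})-X(z_0)|\lesssim B^{-3/2}\to0.$$
So Lemma 3(b) applies at $z_0$ and at $z_{j_*}$ with the same $X$.

At $z_0$, maximality and (9) give $u(t)\le\frac52|t|^s$ for all $t$. As $s<1$, the function $u^2$ cannot be a non-zero even polynomial, so $X>0$. If $\ell>\lambda(s)$, Lemma 4(b) with some $\sigma<s$ contradicts the bound on $u$ as $t\to0$. Hence $\ell\le\lambda(s)$, and because $s>b$,
$$\ell+a_\infty u/2\le\lambda(s)+\kappa_1/2<1.$$
Lemma 4(a) with small $\sigma$ now shows that $u$ is unbounded. Since $a_\infty u\le\kappa_1$, we get $a_\infty=0$ and $u\star u=\ell u^2$. If $\ell<\lambda(s)$, Lemma 4(a) with some $\sigma>s$ contradicts the bound on $u$ as $t\to\infty$. Thus $\ell=\lambda(s)$.

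At $z_{j_*}$ we have the same $\ell$. The same argument gives $a_\infty=0$, so the limit there satisfies (14). By (9) and dominated convergence,
$$\frac{a(z_{j_*+1})}{a(z_{j_*})}\to\frac{\int_0^\infty e^{-t}u(Kt)\,dt}{\int_0^\infty e^{-t}u(t)\,dt}\in[2K^{s_1},K/2].$$
This contradicts the definition of $j_*$. ∎

*Proof of Theorem 2 for $F_0^2$ and $\tau$.* Split (7) at $T$. Using $|G'|\le\mathcal Ft$ and (6) for the first part,
$$\mathcal F\lesssim\varepsilon\mathcal F\,\Omega^{-1/2}+\varepsilon\|R_>\|_2\|G'\|_2.$$
Lemmas 1 and 2(c) turn this into $\Omega^{5/2}\lesssim\varepsilon\big(\Omega^2+\int\omega^2n^2\big)$. For $|\omega|\ge\Omega$ we have $n(\omega)\le An(\Omega)\lesssim\Omega^{-1/2}$, so these frequencies contribute $O(\mathcal F\Omega^{-1/2})=O(\Omega^2)$ to the integral. By (11) and (12),
$$\Omega^{5/2}\lesssim\varepsilon\Omega^2+\varepsilon\int_0^\Omega\min\big(1,\Omega^{1+2s}\omega^{-2s}\big)\,d\omega.\tag{15}$$

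If $b<1/2$, choose $s<1/2$. The integral is $O(\Omega^2)$, and with (10) we obtain $\Omega\asymp\varepsilon^2$.

If $s>b\ge1/2$, the right side is $O(\varepsilon\Omega^{1+1/(2s)})$, so $\Omega\lesssim\varepsilon^{2s/(3s-1)}$.

In both cases $F_0^2\asymp\Omega^{5/2}$. Finally, $\kappa/2=G(\tau)\lesssim\sqrt\Omega\,(\Omega\tau)^s$ gives $\tau\gtrsim\Omega^{-1-1/(2s)}$. ∎

***Maximum Lyapunov exponent –*** In our units, the two-replica equation of [5] has the integral form
$$D(t,t')=R(t)R(t')+\frac1\alpha\int_0^t\!\!\int_0^{t'}R(t-v)R(t'-v')\,w(v-v')D(v,v')\,dv'\,dv,\tag{16}$$
and $\Lambda_0=\limsup_{t\to\infty}(2t)^{-1}\ln D(t,t)$. Iteration shows that $D$ is positive and positive definite. It remains to prove that $\Lambda_0\lesssim\Omega$, and that $\Lambda_0\gtrsim\varepsilon^2$ when $\Omega\asymp\varepsilon^2$.

*Upper bound.* Since $w\le1$ and $R$ is bounded,
$$D(t,t)\le\sum_{k\ge0}\alpha^{-k}R^{*(k+1)}(t)^2\le\|R\|_\infty^2\,e^{2zt}\sum_{k\ge0}\big(\hat R(z)^2/\alpha\big)^k.$$
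By (5) the series converges at $z=\Omega+4\varepsilon^2$. With (10), $\Lambda_0\lesssim\Omega$.

*Lower bound.* Here $T\asymp\varepsilon^{-2}$, and Lemma 1 gives $\|R_>\|_2\lesssim1/T$. For $z>0$ let $R_z=e^{-zt}R$, and let $\Pi_z$ be convolution with the autocorrelation of $R_z$. Let $\nu(z)$ be the norm of $\sqrt w\,\Pi_z\sqrt w$ on $L^2(\mathbb R)$. Then $|\nu(z)-\nu(z')|\lesssim\|R_z-R_{z'}\|_1$ and $\nu(\infty)=0$.

If $z>\Lambda_0$, then $\Psi(v)=\int e^{-z(2t+v)}D(t+v,t)\,dt$ is finite and positive, and (16) gives $\Pi_z(w\Psi)\le\alpha\Psi$. The Schur test then yields $\nu(z)\le\alpha$. So it suffices to find $z\gtrsim\varepsilon^2$ with $\nu(z)>\alpha$.

Put $p=tR_z$ and $H=R_z*R_z$. Differentiating (2) gives $p=H+H*(wp)$. With $\zeta(t)=\min(1,t/T)$, it follows that
$$\zeta p\le\zeta H+(\zeta H)*(tR_<)+H*(w\zeta p).$$
We have $\zeta H\le2R*(tR_</T+R_>)$ and $tR_<\lesssim(1+t)^{-1/2}1_{t\le T}$. So the first two terms have $L^2$ norm $O(T^{-1/2})=O(\varepsilon)$. The operator $\sqrt w\,(H*\,\cdot)\sqrt w$ has norm at most $\nu(z)$. Therefore
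$$\nu(z)\le1-\varepsilon/2\quad\Longrightarrow\quad\|\zeta\,tR_z\|_2\lesssim1.$$

If the premise held for all $z>0$, we would get $\int R_>\lesssim T^{-1/2}$, and so $\chi=1+O(\varepsilon)$ by Lemma 2(a). But $\chi$ is bounded away from $1$. Hence $\nu(z)=1-\varepsilon/2$ at some $z>0$. For $z'=z+\theta\varepsilon^2$ with $\theta\le1$,
$$\|R_z-R_{z'}\|_1\lesssim\theta\varepsilon^2\sqrt T+\|\zeta\,tR_z\|_2\,\|\min(1/t,\theta\varepsilon^2)\|_2\lesssim\sqrt\theta\,\varepsilon.$$
A small constant $\theta$ gives $\nu(z')>\alpha$. This completes the proof of Theorem 2. ∎

In summary, stationary states of the mixed model can follow the law $F_0^2\asymp\varepsilon^{5/2}$ only if their spectral contrast diverges. For $g\ge g_*$ we expect the exponents in Theorem 2(ii) to be exact at $s=b$, but we have no matching bounds. As $g\to\infty$ the model becomes pure and $b\to1$, so the exponents for $F_0^2$ and $\tau$ tend to $5/2$ and $3/2$. The nearness of $2.77$ to $5/2$ may explain the data collapse in [5]. A more discriminating test is $g=0.3$, where the force exponent is $5$ if the contrast stays bounded.

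**References**

[1] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] A. Crisanti and H. Sompolinsky, Phys. Rev. A **36**, 4922 (1987).

[3] L. F. Cugliandolo, J. Kurchan, P. Le Doussal and L. Peliti, Phys. Rev. Lett. **78**, 350 (1997).

[4] L. Berthier, J.-L. Barrat and J. Kurchan, Phys. Rev. E **61**, 5464 (2000).

[5] S. J. Fournier and P. Urbani, arXiv:2601.04702.

[6] S. J. Fournier, A. Pacco, V. Ros and P. Urbani, arXiv:2503.20908.

[7] H. Horner, arXiv:cond-mat/9508049.

[8] F. Thalmann, arXiv:cond-mat/0005162.

[9] O. Garcés and D. Levis, arXiv:2607.25782.

[10] D. G. Clark, arXiv:2610.12426; H. A. Wang and W. P. Dai, arXiv:2610.14922.

[11] W. Götze, *Complex Dynamics of Glass-Forming Liquids* (Oxford, 2009); G. Parisi and T. Rizzo, arXiv:1205.3360.

[12] V. E. Zakharov, V. S. L'vov and G. Falkovich, *Kolmogorov Spectra of Turbulence I* (Springer, 1992).

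[13] L. F. Cugliandolo, D. S. Dean and J. Kurchan, arXiv:cond-mat/9705002; L. F. Cugliandolo, J. Kurchan and L. Peliti, arXiv:cond-mat/9611044.

## End Matter

***Entropy production of the slow modes (Lemma 1) –*** Let
$$Q=\langle\rho_>,W\rho_>\rangle-\int|\phi|^2(W\rho_>)^2.$$
Since $M\psi=W\rho_>$,
$$Q=\mathcal E(\psi)+\varepsilon\langle\psi,M\psi\rangle+\langle\psi-\rho_>,W(\psi-\rho_>)\rangle.$$
All three terms are non-negative, and $W\ge1-\kappa$. Also $\pi\int wR_>^2=Q+\langle\psi,M\psi\rangle\le2Q/\varepsilon$. So it suffices to show $Q\lesssim T^{-5/2}$.

We compare $R$ with the response $S$ whose memory is cut at time $T$:
$$\dot S=-\mu S+\Sigma_<*S,\qquad S(0)=1,\qquad 0\le S\le R.$$
Evaluate all transforms at $i\omega$, and put $J=\operatorname{Im}(1/\hat S)=\omega+W\rho_<$. Then $\rho=|\phi|^2(J+W\rho_>)$. Moreover $\langle\rho_<,W\rho_>\rangle=0$, because the supports in time are disjoint. Hence
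$$Q=\int(\rho J-|\phi|^2J^2)=\frac14\int(1-|V|^2),\qquad V=2iJ\phi-1.$$

The function $V_1=2iJ\hat S-1=-\hat S/\overline{\hat S}$ has modulus one. From $\phi-\hat S=\phi\hat\Sigma_>\hat S$ we get $V-V_1=\phi\hat\Sigma_>(1+V_1)$. Therefore
$$1-|V|^2\le-2\operatorname{Re}\,\overline{V_1}(V-V_1)=-2\operatorname{Re}\,\phi\hat\Sigma_>(1+\overline{V_1}).$$
Now
$$1+V_1=2+\big(\hat\Sigma_<+\overline{\hat\Sigma_<}-2\mu\big)\hat S.$$
The constant $2$ contributes nothing to the integral, since $R*\Sigma_>$ vanishes near $t=0$. The remainder is the Fourier transform of a function bounded below by $-2\mu S$. Plancherel's theorem and (6) give
$$Q\le2\pi\mu\int_T^\infty(R*\Sigma_>)\,S\,dt\lesssim T^{-3/2}I,\qquad I=\int_T^\infty e^{t/T}S\,dt.$$

The function $e^{t/T}S$ solves the equation for $S$ with damping $\mu-1/T\ge2-2/T$ and kernel $e^{t/T}\Sigma_<$. By (6) this kernel has mass at most $1+O(T^{-1/2})$, so $I$ is finite. Integrating that equation over $(T,\infty)$ gives
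$$\big(1-O(T^{-1/2})\big)I\lesssim T^{-3/2}+\iint_{t,t'\le T<t+t'}\frac{dt\,dt'}{(1+t)^{3/2}(1+t')^{3/2}}\lesssim\frac1T.\qquad∎$$

***The crossover frequency (Lemma 2) –*** (a) By (6),
$$\int R_<\le1+O(\sqrt\Omega),\qquad\int tR_<\lesssim\Omega^{-1/2},\qquad\int GR_<\lesssim\mathcal F\Omega^{-3/2}\le\Omega.$$
By (5) and (6), $\int R_<\ge\hat R(2\Omega)-U(2\Omega)\ge1-O(\sqrt\Omega)$. These bounds give (a).

(b) By (9), $\widehat{GR_>}(z)\lesssim a(z)U(z/2)$. Then (4) and (a) give $U(z)^2\lesssim\Omega+a(z)U(z/2)$. Let $Y$ be the supremum of $U/(a+\sqrt\Omega)$ on $(0,\Omega]$, which is finite. Since $a(z/2)\le4a(z)$, we get $Y^2\lesssim1+Y$, so $Y\lesssim1$.

(c) Only the case $\Omega=m$ needs proof. Eq. (4), together with (9) and (b), gives
$$\Omega/2\le\widehat{GR}(\Omega/2)\lesssim\mathcal F\Omega^{-3/2}+a(\Omega/2)U(\Omega/4)\lesssim\mathcal F\Omega^{-3/2}.\qquad∎$$

***Local equilibrium (Lemma 3) –*** Write $a=a(z)$ and $\delta=1/(2K)$, and rescale:
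$$\mathsf n(\omega)=\frac{z\,n(z\omega)}a,\qquad\mathsf y(\omega)=\frac{y(z\omega)}z,\qquad u_z(t)=\frac{G(t/z)}a,\qquad r_z(t)=\frac{R_>(t/z)}{za}.$$
Put $\mathsf f(\omega)=\hat r_z(i\omega)$ and $\varrho=-\operatorname{Im}\mathsf f$. Then $\int\omega^2\mathsf n/(1+\omega^2)=1$. Lemma 1 and (8) give
$$\iint\mathsf n_1\mathsf n_2\mathsf n_3(\mathsf y_1+\mathsf y_2+\mathsf y_3)^2+\|\varrho-\mathsf n\mathsf y\|_2^2\lesssim1/\mathcal C(z).\tag{17}$$

*Step 1: $\mathsf n\gtrsim1$ on $[-\delta,\delta]$.* With $z'$ as in the definition of regularity,
$$a(z')\le K^2a(Kz')-a(z')=\int\frac{(K^2-1)\,\omega^4\,n(\omega)}{(K^2z'^2+\omega^2)(z'^2+\omega^2)}\,d\omega.$$
The range $|\omega|\le z'/2$ contributes at most $a(z')/4$. The range $|\omega|\ge Lz$ contributes at most $2K^2a(Lz)$, which is below $a(z')/4$ for a large constant $L$. Since $a(z')\ge a$, we have $n\gtrsim a/z$ somewhere in $[z'/2,Lz]$. The contrast bound extends this to $[0,\delta z]$.

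*Step 2: proof of (a).* For odd $v\in L^2(-L,L)$,
$$\inf_{c}\|v-c\,\omega\|_{L^2(-L,L)}^2\lesssim_L\iint_{|\omega_1|,|\omega_2|,|\omega_3|\le L}(v_1+v_2+v_3)^2.\tag{18}$$
Indeed, the right side is the quadratic form of multiplication by $3(2L-|\omega|)\ge3L$ plus a Hilbert–Schmidt operator. It therefore has a gap above its kernel. Elements of the kernel are continuous, by the eigenvalue equation, and additive, so they are linear.

Set $e=\mathsf y-\pi X(z)\omega$. Step 1, (17) and (18) give $\|e\|_{L^2(-\delta,\delta)}\lesssim\mathcal C(z)^{-1/2}$. Taking the least-squares slope of $e$ on $[-\delta/K,\delta/K]$ proves (a).

*Step 3: compactness.* Let $\mathcal C(z)\to\infty$. By (9), $\mathcal C(z)\le(\Omega/z)^5$, so $z/\Omega\to0$. Also $a^3\Omega^{-3/2}=\mathcal C(z)\Omega/z\to\infty$. With (10), this gives $\varepsilon\lesssim\sqrt\Omega=o(a)$.

Regularity, (9) and Lemma 2(b) give
$$u_z(t)\lesssim t^{s_1}+t^2,\qquad\int_0^tr_z\lesssim t^{s_1}+t^2+o(1).$$
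The function $\sqrt{u_z}$ is subadditive, by the spectral representation of $G$, so the $u_z$ are locally equicontinuous. Along a subsequence, $a\to a_\infty$, $u_z\to u$ locally uniformly, and $r_z$ converges to a tempered positive measure $r$ with no atom at $0$. We have $\hat u(1)=1$ and $a_\infty u\le\kappa_1$. Dividing (4) by $a^2$ and using Lemma 2(a) yields
$$\hat r^{\,2}=(1+a_\infty\hat r)\,\widehat{ur}.\tag{19}$$

By (11), $\mathsf n$ is uniformly bounded on compact subsets of $(0,\infty)$. By Helly's theorem we may assume that $\min_{[0,L]}\mathsf n$ converges for every $L>0$. Let $L_*\ge\delta$ be the supremum of those $L$ for which the limit is positive. By the contrast bound, $\mathsf n\to0$ uniformly on $[L,\infty)$ for each $L>L_*$.

*Step 4: equilibrium up to frequency $2L_*$.* Fix $L<2L_*$ and $L'\in(L/2,L_*)$. Apply (18) on $[-L',L']$ and compare slopes near $0$ with Step 2. This shows $\|e\|_{L^2(-L',L')}\to0$.

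Let $\varphi$ be a smooth probability density supported in $|\xi|<L'-L/2$. For $|\omega|\le L$,
$$e(\omega)=\int\varphi(\xi)\Big[\mathsf y(\omega)+\mathsf y\big(\xi-\tfrac\omega2\big)+\mathsf y\big(-\xi-\tfrac\omega2\big)\Big]d\xi+\int\Big[\varphi\big(\xi-\tfrac\omega2\big)-\varphi\big(\xi+\tfrac\omega2\big)\Big]e(\xi)\,d\xi.$$
The first term tends to $0$ in $L^2([-L,L],\mathsf n)$ by (17), because $\mathsf n$ is bounded below on $[-L',L']$. The second is $O(|\omega|\,\|e\|_{L^2(-L',L')})$. Hence $\int_{-L}^L\mathsf ne^2\to0$. Using (17) again, $d=\varrho-\pi X(z)\,\omega\mathsf n$ satisfies
$$\int_{-L}^L|\omega\,d|\to0\quad(L<2L_*),\qquad d\to0\ \text{ in }L^2_{\rm loc}(0,2L_*).\tag{20}$$
Testing against a non-negative bump in $(0,\delta)$ shows that $X(z)$ is bounded. Pass to a subsequence with $X(z)\to X$.

The real part of $\mathsf f$ is controlled by causality. Since $|\mathsf f|^2=\operatorname{Re}\mathsf f^2+2\varrho^2$, for $0\le\varphi\in C_c^\infty(0,2L_*)$ with Fourier transform $\tilde\varphi$ we have
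$$\int\varphi|\mathsf f|^2=\operatorname{Re}\int_0^\infty\!\!\int_0^\infty\tilde\varphi(t+t')\,r_z(t)r_z(t')\,dt\,dt'+2\int\varphi\varrho^2.\tag{21}$$
Both terms are bounded, so $\mathsf f$ is bounded in $L^2_{\rm loc}(0,2L_*)$.

*Step 5: $L_*=\infty$.* For $\varphi\in C_c^\infty(0,\infty)$ let
$$\mathcal N(\varphi)=\iint\big[\varphi(\omega+\omega')-\varphi(\omega)-\varphi(\omega')\big]\mathsf n(\omega)\mathsf n(\omega')\,d\omega\,d\omega'.$$
Up to a constant, this is the pairing of $\varphi$ with the Fourier transform of $u_z^2$. By (3) it equals $\frac2a\int\varphi\,(\alpha M(z\omega)-1)\,\mathsf n$. Lemma 2(a) then gives
$$|\mathcal N(\varphi)|\lesssim\int|\varphi|\,\big(|\mathsf f|+o(1)\big)\,\mathsf n.\tag{22}$$

Suppose that $L_*<\infty$. Take a small $\eta>0$ and a non-zero $\varphi\ge0$ supported in $(L_*+2\eta,2L_*)$. By (22) and Steps 3 and 4, $\mathcal N(\varphi)\to0$. On the other hand, split the double integral as follows.

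- If $|\omega|,|\omega'|\le\eta$, the integrand vanishes.
- If only $|\omega'|\le\eta$, average over $\pm\omega'$. The bracket becomes $O(\omega'^2)$ and is supported where $\mathsf n(\omega)\to0$. This part and its mirror image tend to $0$.
- If $|\omega|,|\omega'|>\eta$, the negative terms tend to $0$. The positive term stays bounded below, because of pairs in $(\eta,L_*)$ whose sum lies in the support of $\varphi$.

So $\liminf\mathcal N(\varphi)>0$, a contradiction.

*Step 6: conclusion.* Now (20) holds for every $L$. Testing it against odd functions in $C_c^\infty(\mathbb R)$ shows that the odd extension of $r$ equals $Xu'$. Thus $r([0,t])=Xu(t)$, and $X\ge0$.

If $X=0$, then $r=0$, and (20) and (21) give $\mathsf f\to0$ in $L^2_{\rm loc}(0,\infty)$. By (22) the Fourier transform of $u^2$ is supported at the origin, so $u^2$ is a polynomial.

If $X>0$, then $u$ is non-decreasing on $[0,\infty)$, and inverting (19) gives
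$$X\,(u\star u)(t)=\int_0^t\big[1+a_\infty X\,u(t-t')\big]\,u(t')\,du(t').$$
Bounding $u(t-t')$ between $0$ and $u(t)$ proves (13). ∎

***Comparison with power laws (Lemma 4) –*** Monotonicity and subadditivity give $u(Lt)\le4L^2u(t)$ for $L\ge1$. In particular $u>0$ on $(0,\infty)$. By scaling, it suffices to treat $t=1$ with $u(1)=1$.

Extend $u$ by zero to negative times. The operation $\star$ is then the convolution of distribution functions, which is monotone in each argument. The Beta integral gives
$$(t-c)_+^\sigma\star(t-c)_+^\sigma=\lambda(\sigma)\,(t-2c)_+^{2\sigma}.$$

(a) Choose $t_1>2$ such that $\lambda(\sigma)(t-2)^{2\sigma}>\ell(t-1)^{2\sigma}$ for $t\ge t_1$. The function $v=t_1^{-\sigma}(t-1)_+^\sigma$ lies strictly below $u$ on $(0,t_1]$. At a first contact point $t>t_1$ we would have $\ell u^2\ge u\star u\ge v\star v>\ell v^2=\ell u^2$. So $u>v$ on $(0,\infty)$, which together with $u\ge1$ on $[1,\infty)$ proves (a).

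(b) Choose $t_1\ge1$ such that $\lambda(\sigma)(t+2)^{2\sigma}<\ell(t+1)^{2\sigma}$ for $t\ge t_1$. The function $v=5t_1^2(t+1)_+^\sigma$ lies strictly above $u$ on $[0,t_1]$. At a first contact point $t>t_1$ we would have $\ell u^2\le u\star u\le v\star v<\ell v^2=\ell u^2$. So $u<v$ on $[0,\infty)$. ∎
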